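\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\svd}{svd}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Linear Structures Without a Duality Gap\\ in Rank Constrained Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for which linear matrix structures the optimal convex relaxation of a rank constraint is exact for all data. These are precisely the structures for which non-convex Douglas-Rachford splitting has a limit point for all data and all step sizes. Suppose that the structure is spanned by rank-one matrices and that the rank bound is at least two and not vacuous. We show that only two families occur: block diagonal matrices with full or symmetric blocks, and matrices subject to one linear equation. Exactness at a single such rank therefore implies exactness at every rank and for every unitarily invariant norm. We also list, with no assumption, all structures that are exact at every rank.
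\end{abstract}

\section{INTRODUCTION}
Many problems in control and signal processing ask for a low-rank matrix that lies in a prescribed subspace $\cL\subset\R^{n\times m}$, the \emph{structure}, and is close to given data $H\in\cL$. Up to a constant, they take the form
\begin{equation}\label{eq:P}
\underset{M}{\textnormal{minimize}}\quad f_1(M)+f_2(M),
\end{equation}
where, with $\|\cdot\|$ the Frobenius norm and $\chi$ an indicator function,
\[
f_1(M):=\tfrac12\|M\|^2+\chi_{\rk(M)\le r}(M),\qquad f_2(M):=\chi_{\cL}(M)-\langle H,M\rangle .
\]
Replacing $f_1$ by its convex envelope gives the optimal convex relaxation of \cite{GG18,GRG}.

Grussler and Giselsson \cite{GG17} study splitting methods applied directly to \eqref{eq:P}. They obtain local convergence when a dual solution $D$ satisfies $\sigma_r(D)>\sigma_{r+1}(D)$. They also show that a duality gap can leave the Douglas-Rachford iteration without a limit point unless the step size is small. Both statements depend on the data. The structure, in contrast, is known before any data arrive. For which structures, then, does a limit point exist whatever the data and the step size? And for which does the local convergence condition hold for almost all data?

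Suppose that $\cL$ is spanned by rank-one matrices, as are the Hankel, Toeplitz and block Hankel matrices and all sparsity patterns. Suppose also that $r\ge2$ and that $\cL$ contains a matrix of rank above $r$. We show that the two questions then have the same answer. In suitable orthonormal bases, and apart from zero rows and columns, $\cL$ must be
\begin{itemize}
\item a space of block diagonal matrices with full or symmetric blocks, or
\item the solution set of a single linear equation.
\end{itemize}
Every other such structure has a duality gap on an open set of data, at each of these ranks.

The exactness conditions of \cite{GRG,GG17} concern one instance at a time, and Cifuentes \cite{Cif} proves exactness of a different relaxation under small noise. The closest results about all data concern $r=1$. There, exactness means that $\cL^\perp$ is hyperreflexive with constant one. This holds for triangular matrices \cite{Arv} and for one equation \cite{Mag}, and Davidson and Levene \cite{DL} treat the classification problem over the complex field. The semidefinite counterpart is the theory of rank-one generated cones \cite{Hil,BSV}. For higher ranks there are rank bounds \cite{Pat} and criteria in terms of faces \cite{LX}. That our two families are exact is a fact of this kind, and we claim no novelty for it. Our contribution is that there are no others. To our knowledge, no such classification was available for any $r\ge2$.

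\section{Background}
Let $q:=\min\{n,m\}\ge2$, and let $\sigma_1(D)\ge\dots\ge\sigma_q(D)$ be the singular values of $D$, collected in the vector $\sigma(D)$. We put $\sigma_0:=\infty$, $E_{ij}:=e_ie_j^T$ and $\|D\|_r^2:=\sum_{i\le r}\sigma_i^2(D)$. The set of $r$-term truncations of singular value decompositions (SVDs) of $D$ is $\svd_r(D)$. It is identified with its element when there is only one. It consists exactly of the matrices of rank at most $r$ nearest to $D$, so
\begin{equation}\label{eq:EY}
\rk(X)\le r,\quad \langle D,X\rangle=\|X\|^2=\|D\|_r^2\quad\Longrightarrow\quad X\in\svd_r(D).
\end{equation}

\subsection{Optimal Convex Relaxation}
For a symmetric gauge function $g$ with dual $g^D$, let $\|X\|_g:=g(\sigma(X))$ and
\[
B_{g,r}:=\{X:\ \|X\|_g\le1,\ \rk(X)\le r\}.
\]
The low-rank inducing norm $\|\cdot\|_{g,r*}$ has unit ball $\conv B_{g,r}$ and dual norm $g^D(\sigma_1,\dots,\sigma_r,0,\dots,0)$. The convex envelope of $\frac12\|\cdot\|_g^2+\chi_{\rk\le r}$ is $\frac12\|\cdot\|_{g,r*}^2$ (see \cite{GG18}). We call $g$ strictly convex if its unit sphere contains no segment.

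A structure is \emph{$(g,r)$-exact} if
\begin{equation}\label{eq:exact}
\conv(\cL\cap B_{g,r})=\cL\cap\conv B_{g,r},
\end{equation}
and \emph{$r$-exact} if this holds for $g=\ell_2$. In that case the two sides of \eqref{eq:exact} have the support functions
\begin{equation}\label{eq:pd}
p_r(H):=\max_{X\in\cL\cap B_{\ell_2,r}}\langle H,X\rangle,\qquad d_r(H):=\min_{D\in H+\cL^\perp}\|D\|_r .
\end{equation}
A minimizer $D$ is a \emph{dual solution}. The optimal values of \eqref{eq:P} and of its relaxation are $-p_r(H)^2/2$ and $-d_r(H)^2/2$. Hence $r$-exactness means that no $H$ has a duality gap. The same interpretation holds for general $g$.

\subsection{Structures}
Let $\rho(\cL)$ be the largest rank in $\cL$. For $r\ge\rho(\cL)$, \eqref{eq:exact} is trivial. Exactness is unaffected by the maps $M\mapsto PMQ$ with $P,Q$ orthogonal, and by deleting rows and columns that vanish on all of $\cL$. Up to these operations, we say that $\cL$ is of
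\begin{itemize}
\item \emph{block type} if it is a block diagonal direct sum in which each block ranges over all rectangular, or all symmetric, matrices of its size;
\item \emph{hyperplane type} if $\cL=\{M:\langle N,M\rangle=0\}$ for some $N\ne0$;
\item \emph{staircase type} if it is one of the following sparsity patterns or a transpose of one:
\[
\begin{pmatrix}*&\cdots&*&*&\cdots&*\\ *&\cdots&*&0&\cdots&0\end{pmatrix},\qquad
\begin{pmatrix}*&*&\cdots&*\\ *&0&\cdots&0\\ \vdots&\vdots&&\vdots\\ *&0&\cdots&0\end{pmatrix}.
\]
\end{itemize}

\subsection{Corners}
A \emph{corner} is a space $\cU\otimes\cV:=\spn\{uv^T:u\in\cU,\ v\in\cV\}$. It is a \emph{$j$-corner} if $\dim\cU=\dim\cV=j$. The corner of a matrix is formed from its column and row spaces. Matrices $X,Y$ are \emph{disjoint} if $X^TY=0$ and $XY^T=0$. A 2-corner $\cC$ is \emph{split} if $\cL\cap\cC$ contains two disjoint rank-one matrices. By compactness, limits of split corners are split.

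In orthonormal coordinates a 2-corner is $\R^{2\times2}=\cR\oplus\cS$. Here $\cR$ and $\cS$ are the planes of multiples of
\[
R_\alpha=\begin{pmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{pmatrix},\qquad
S_\beta=\begin{pmatrix}\cos\beta&\sin\beta\\ \sin\beta&-\cos\beta\end{pmatrix},
\]
respectively. The pairs of disjoint rank-one matrices of unit norm are exactly the pairs $(R_\alpha\pm S_\beta)/2$. This gives two facts.
\begin{enumerate}
\item[(F1)] $\cC$ is split if and only if $\cL$ meets both $\cR$ and $\cS$ nontrivially.
\item[(F2)] If $\cC$ is split, then either $\dim(\cL\cap\cC)\ge3$, or $\cL\cap\cC$ is spanned by two disjoint rank-one matrices, whose multiples are its only rank-one elements.
\end{enumerate}

\section{Theoretical Results}
This section states the classification and the steps that lead to it. All proofs are in the appendix.

\begin{thm}\label{thm:main}
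Let $\cL$ be spanned by rank-one matrices and let $2\le r<\rho(\cL)$. The following are equivalent:
\begin{enumerate}[i.]
\item $\cL$ is $(g,r)$-exact for some strictly convex $g$.
\item $\cL$ is $(g,s)$-exact for every $g$ and every $s\in\{1,\dots,q\}$.
\item $\cL$ is of block type or of hyperplane type.
\end{enumerate}
\end{thm}

Neither $r\ge2$ nor the condition on $g$ can be omitted. The upper triangular $n\times n$ matrices, $n\ge3$, are of neither type. They are nevertheless 1-exact \cite{Arv}, and hence $(\ell_1,r)$-exact for every $r$.

When rank one is included, no assumption on $\cL$ is needed.

\begin{thm}\label{thm:all}
For any subspace $\cL\subset\R^{n\times m}$, the following are equivalent:
\begin{enumerate}[i.]
\item $\cL$ is 1-exact and 2-exact.
\item $\cL$ is $(g,r)$-exact for every $g$ and every $r$.
\item $\cL$ is of block, hyperplane or staircase type.
\end{enumerate}
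\end{thm}

Sufficiency rests on the next two statements.

\begin{lem}\label{lem:norm}
An $r$-exact structure is $(g,r)$-exact for every $g$.
\end{lem}

\begin{prop}\label{prop:suff}
Let $\cL$ be of block or hyperplane type and let $1\le r<\rho(\cL)$. Then almost every $H\in\cL$ has a dual solution with $\sigma_r(D)>\sigma_{r+1}(D)$. Moreover, every structure with this property is $r$-exact.
\end{prop}

For necessity, call a matrix $M$ \emph{$j$-graded} if
\[
\rk(M)=j+1,\qquad \sigma_j(M)>\sigma_{j+1}(M),\qquad \sigma_{j-1}(M)>\sigma_j(M)+\sigma_{j+1}(M).
\]
Its \emph{tail corner} is the 2-corner of $M-\svd_{j-1}(M)$, where $\svd_0:=0$. Consider the condition
\[
(C_j)\qquad\text{the tail corner of every $j$-graded matrix in $\cL$ is split.}
\]

\begin{lem}\label{lem:face}
If $\cL$ is $(g,r)$-exact for a strictly convex $g$, then $(C_r)$ holds.
\end{lem}

\begin{lem}\label{lem:descent}
Let $\cL$ be spanned by rank-one matrices and let $2\le j<\rho(\cL)$. Then $(C_j)$ implies $(C_{j-1})$.
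\end{lem}

The problem is thus reduced to $(C_1)$ and $(C_2)$, which involve only matrices of rank two and three. The two families are distinguished by whether
\begin{equation}\label{eq:cube}
MM^TM\in\cL\quad\text{for all }M\in\cL\text{ with }\rk(M)\le2 .
\end{equation}

\begin{lem}\label{lem:block}
If $\cL$ is spanned by rank-one matrices and satisfies \eqref{eq:cube}, then it is of block type.
\end{lem}

\begin{lem}\label{lem:hyper}
Let $\cL$ be spanned by rank-one matrices, with $\rho(\cL)\ge3$. If $(C_1)$ and $(C_2)$ hold and \eqref{eq:cube} fails, then $\cL$ is of hyperplane type.
\end{lem}

The proof of Lemma~\ref{lem:block} uses the Peirce decomposition, a standard device in the theory of Jordan triple systems \cite{Loos}. The lemmas also settle the case where a loss takes the place of the constraint.

\begin{cor}\label{cor:loss}
Let $q\ge3$ and $1\le r<q$. Let $\cA$ be a linear map on $\R^{n\times m}$ and $\phi$ a finite, strictly convex function. Problem \eqref{eq:P} with $f_2(M)=\phi(\cA M)-\langle H,M\rangle$ is free of a duality gap for all $H\in\R^{n\times m}$ if and only if $\rk(\cA)\le1$.
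\end{cor}

\section{Douglas-Rachford Limit Points}
For a step size $\gamma>0$, the non-convex Douglas-Rachford iteration for \eqref{eq:P} is
\begin{align*}
X_k&\in\operatorname{prox}_{\gamma f_1}(Z_{k-1}),\\
Y_k&=\operatorname{prox}_{\gamma f_2}(2X_k-Z_{k-1}),\\
Z_k&=Z_{k-1}+Y_k-X_k .
\end{align*}
As in \cite{GG17}, a \emph{limit point} is the value of $X_k$ along a stationary run. By \cite[Theorem~2]{GG17}, these are the matrices $X\in\cL$ of rank at most $r$ for which some $R$, disjoint from $X$, satisfies
\begin{equation}\label{eq:limit}
X+R\in H+\cL^\perp,\qquad \sigma_1(R)\le(1+\gamma^{-1})\,\sigma_r(X).
\end{equation}
We can now answer the two questions of the introduction.

\begin{thm}\label{thm:DR}
For any structure, a limit point can exist only if
\begin{equation}\label{eq:ratio}
d_r(H)\le(1+\gamma^{-1})\,p_r(H),
\end{equation}
and one exists for every $\gamma$ if and only if $d_r(H)=p_r(H)$. Under the assumptions of Theorem~\ref{thm:main}, the following are equivalent:
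\begin{enumerate}[i.]
\item A limit point exists for every $H\in\cL$ and every $\gamma>0$.
\item Almost every $H\in\cL$ has a dual solution with $\sigma_r(D)>\sigma_{r+1}(D)$.
\item $\cL$ is of block type or of hyperplane type.
\end{enumerate}
If they fail, there are $\gamma_0>0$ and a nonempty open set of data for which no limit point exists when $\gamma>\gamma_0$.
\end{thm}

\section{Examples}
\subsection*{Sparsity Patterns}
A structure of block type satisfies \eqref{eq:cube}. For $M=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ we have $MM^TM=\left(\begin{smallmatrix}2&3\\1&2\end{smallmatrix}\right)$. Hence a pattern of block type that contains three entries of a $2\times2$ submatrix contains the fourth. By Theorem~\ref{thm:main}, a pattern with $2\le r<\rho(\cL)$ is therefore $r$-exact in just two cases: it is a union of full submatrices that share no row or column, or it is one full submatrix with a single entry removed.

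\subsection*{Hankel Matrices}
Let $\cL$ be the $n\times n$ Hankel matrices, $n\ge3$. With $a(t):=(1,t,\dots,t^{n-1})^T$, its rank-one elements are the multiples of $a(t)a(t)^T$, $t\in\R$, and of $E_{nn}$. They span $\cL$. The matrix $E_{11}+E_{12}+E_{21}$ violates \eqref{eq:cube}, and $\dim\cL=2n-1<n^2-1$. So duality gaps occur at every rank $2\le r<n$.

For $r=1$ the restriction on the step size can be exponentially severe. Let $H$ be the Hankel matrix determined by
\[
a(t)^THa(t)=(1-t^2)^{n-1}.
\]
For real $t$ we have $|1-t^2|^{n-1}\le\max\{1,t^{2n-2}\}\le\|a(t)\|^2$, and $|H_{nn}|=1$. Thus $p_1(H)\le1$. Every $D\in H+\cL^\perp$ has the same antidiagonal sums as $H$. Evaluating at the imaginary unit gives
\[
2^{n-1}=a(\mathrm i)^TD\,a(\mathrm i)\le n\,\sigma_1(D).
\]
By \eqref{eq:ratio}, a limit point requires $\gamma\le n/(2^{n-1}-n)$. The $10\times10$ experiment in \cite{GG17} converged with $\gamma=1$. For the present data of the same size, no $\gamma\ge0.02$ admits a limit point.

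\section{Conclusion}
Among structures spanned by rank-one matrices, exactness at one non-vacuous rank $r\ge2$ has only two possible causes. Either the truncated SVD already respects the structure, or the structure is a single equation. This delimits where the condition of \cite{GG17} holds generically and where the existence of limit points is independent of the step size. We have not classified the real structures that are exact for $r=1$ alone. Nor have we treated a single rank without the spanning assumption, where further examples exist, such as skew-symmetric matrices with even $r$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:norm}}
\begin{proof}
Let $M\in\cL$ with $\|M\|_{\ell_2,r*}=1$. Write $M$ as a convex combination, with positive weights, of matrices $X_i\in\cL\cap B_{\ell_2,r}$. It suffices to show that $\|X_i\|_g\le\|M\|_{g,r*}$.

Choose $D$ with $\|D\|_r=\langle D,M\rangle=1$. Then $\langle D,X_i\rangle=\|X_i\|=1$, so $X_i\in\svd_r(D)$ by \eqref{eq:EY}. Let $s:=(\sigma_1(D),\dots,\sigma_r(D),0,\dots,0)$, and choose $y$ with $g^D(y)\le1$ and $\langle y,s\rangle=g(s)$. By symmetry and convexity of $g^D$, we may take $y$ nonnegative, non-increasing, zero where $s$ is zero, and constant where $s$ is constant. So $y_j=\psi(s_j)$ for a function $\psi$ that vanishes at $0$ and on $[0,s_r)$.

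For an SVD $D=\sum\sigma_j(D)u_jv_j^T$, put $G:=\sum\psi(\sigma_j(D))u_jv_j^T$. This matrix is independent of the chosen SVD, and its $r$ largest singular values are $y_1,\dots,y_r$. Hence $\langle G,X\rangle=g(s)$ for all $X\in\svd_r(D)$, and
\[
\|M\|_{g,r*}\ge\langle G,M\rangle=g(s)=\|X_i\|_g.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:suff}}
\begin{proof}
Let $\cL$ be of block type. Each block admits arbitrary singular values, so some $H\in\cL$ has $\rho(\cL)$ distinct positive singular values. This is the non-vanishing of a discriminant, so it holds for almost every $H$. For such $H$, the matrix $\svd_r(H)$ arises by truncating the SVD or spectral decomposition of each block, and so lies in $\cL$. Thus $d_r(H)\ge p_r(H)\ge\|H\|_r$, and $D=H$ is a dual solution.

Let $\cL$ be of hyperplane type. Setting rows and columns to zero does not increase $\|\cdot\|_r$, so we may assume $\cL^\perp=\R N$. The matrices with $\sigma_r=\sigma_{r+1}$ form a semialgebraic set of codimension at least two. Indeed, their SVD has one free singular value less, and rotating the two pairs of singular vectors together leaves the matrix unchanged. The orthogonal projection of this set onto $\cL$ is therefore a null set. For $H$ outside it, every $D\in H+\R N$ has $\sigma_r(D)>\sigma_{r+1}(D)$.

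Finally, for any structure, a dual solution with $\sigma_r(D)>\sigma_{r+1}(D)$ forces all solutions of the relaxation to have rank at most $r$ \cite[Proposition~3]{GG17}. Then $p_r(H)=d_r(H)$. Both functions are continuous, so equality almost everywhere gives equality everywhere.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:face}}
\begin{proof}
Let $M\in\cL$ be $r$-graded, with singular values $\sigma_j$. Write $M=A+U\Sigma V^T$, where $A=\svd_{r-1}(M)$, $\Sigma=\diag(\sigma_r,\sigma_{r+1})$, and $U,V$ have orthonormal columns. Put
\[
t:=\sigma_r+\sigma_{r+1},\qquad s:=(\sigma_1,\dots,\sigma_{r-1},t,0,\dots,0),\qquad D:=A+tUV^T.
\]
Since $\sigma_{r-1}>t$,
\begin{equation}\label{eq:disc}
\svd_r(D)=\{A+tUww^TV^T:\ w\in\R^2,\ \|w\|=1\}.
\end{equation}
The convex hull of this set contains $M$, so $\|M\|_{g,r*}\le g(s)$. By exactness, $M$ is a convex combination $\sum\lambda_iX_i$ with $\lambda_i>0$, $X_i\in\cL$, $\rk(X_i)\le r$ and $\|X_i\|_g\le g(s)$.

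Let $\bar s:=\sum\lambda_i\sigma(X_i)$. Convexity of the first $r-1$ Ky Fan norms and of the nuclear norm shows that $\bar s$ weakly majorizes $s$. Hence $s$ is a convex combination of signed permutations of $\bar s$ \cite[Chapter~II]{Bha}, and
\[
g(s)\le g(\bar s)\le\sum\lambda_i\,g(\sigma(X_i))\le g(s).
\]
Strict convexity gives $\sigma(X_i)=\bar s=s$. Now $\langle D,X_i\rangle\le\|D\|_r\|X_i\|=\|s\|^2=\langle D,M\rangle$, so equality holds for every $i$. By \eqref{eq:EY}, all $X_i$ lie in \eqref{eq:disc}. Two of them differ, because $\rk(M)>r$. Their difference is an element $USV^T\in\cL$ with $0\ne S\in\cS$.

For small $\varepsilon>0$ choose $\tau$ such that $\Sigma+\tau S=O\diag(t+\varepsilon,-\varepsilon)O^T$ with $O$ orthogonal. Then $M+\tau USV^T\in\cL$ is again $r$-graded, with tail singular vectors $U'=UO$ and $V'=VO\diag(1,-1)$. By what was just shown, $\cL$ meets $U'\cS V'^T=U\cR V^T$ nontrivially. The claim follows from (F1).
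\end{proof}

\subsection{Proof of Lemma~\ref{lem:descent}}
We first note a density property of structures spanned by rank-one matrices.
\begin{enumerate}
\item[(F3)] If $M\in\cL$ and $\rk(M)\le k\le\rho(\cL)$, then $M$ is a limit of rank-$k$ matrices in $\cL$.
\end{enumerate}
To see this, write a matrix $Y\in\cL$ of maximal rank as a sum of rank-one matrices $Y_i\in\cL$. For all small $\varepsilon\ne0$, $M+\varepsilon Y$ has rank $\rho(\cL)$. Adding the terms $\varepsilon Y_i$ to $M$ one at a time changes the rank by at most one per step, so the rank passes through $k$.

\begin{proof}
Let $M\in\cL$ be $(j-1)$-graded, with singular values $\sigma_i$. Write $M=B+Z$, where $B=\svd_{j-1}(M)$ and $Z$ has rank one. Let $u,v$ be the singular vectors that belong to $\sigma_{j-1}$. We must show that the corner of $uv^T+Z$ is split.

By (F3), $M$ is a limit of matrices of rank $j+1$ in $\cL$. These are eventually $j$-graded, since $\sigma_{j-1}>\sigma_j>0$. By $(C_j)$, a subsequence of their tail corners converges to a split 2-corner $\cC$. It contains $Z$, and its elements are disjoint from $B$. Choose orthonormal coordinates on $\cC$ in which $\cL$ contains the diagonal matrices. If $Z$ is itself diagonal, order the coordinates so that $Z$ is a multiple of $\diag(0,1)$.

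In these coordinates put
\[
z(\alpha,\beta):=\tfrac12(R_\alpha+S_\beta)=xy^T,\qquad
x=\begin{pmatrix}\cos\frac{\beta+\alpha}2\\[2pt] \sin\frac{\beta+\alpha}2\end{pmatrix},\quad
y=\begin{pmatrix}\cos\frac{\beta-\alpha}2\\[2pt] \sin\frac{\beta-\alpha}2\end{pmatrix},
\]
and write $Z=\sigma_jz(\alpha_0,\beta_0)$. Let $\Omega$ be the set of $(\alpha,\beta)$ for which the corner of $uv^T+z(\alpha,\beta)$ is split. By (F1), membership means that, for both signs, $uv^T\pm xy^T$ and $uy^T\mp xv^T$ are linearly dependent modulo $\cL$. So $\Omega$ is the common zero set of real analytic functions on $\R^2$. It is $2\pi$-periodic in each variable and invariant under translation by $(\pi,\pi)$. We need $(\alpha_0,\beta_0)\in\Omega$.

For $b>\sigma_1$ and $b<a<b+\sigma_j$, define
\[
\alpha:=\arcsin\frac{\sigma_j\sin\alpha_0}{2a},\qquad \beta:=\arcsin\frac{\sigma_j\sin\beta_0}{2b}.
\]
Then $aR_\alpha+bS_\beta-Z$ is diagonal, and therefore
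\[
B+aR_\alpha+bS_\beta=B+(a+b)\,z(\alpha,\beta)+(a-b)\,z(\alpha,\beta+\pi)\ \in\ \cL .
\]
The positive singular values of this matrix are, in order, $a+b,\sigma_1,\dots,\sigma_{j-1},a-b$. It is $j$-graded, and $(C_j)$ gives $(\alpha,\beta+\pi)\in\Omega$. Now vary $a$ and $b$.
\begin{itemize}
\item If $\sin\alpha_0\ne0\ne\sin\beta_0$, these points fill an open set, so $\Omega=\R^2$.
\item If $\sin\alpha_0=0\ne\sin\beta_0$, they fill an interval of $\{0\}\times\R$, so $\Omega\supset\pi\mathbb Z\times\R$.
\item If $\sin\alpha_0\ne0=\sin\beta_0$, then likewise $\Omega\supset\R\times\pi\mathbb Z$.
\item If both sines vanish, then $(0,\pi)\in\Omega$, and $Z$ is a multiple of $z(0,\pi)=\diag(0,1)$.
\end{itemize}
In each case $(\alpha_0,\beta_0)\in\Omega$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}
\begin{proof}
For $X=uv^T\in\cL$ with unit vectors $u,v$, put $T_X(Y):=uu^TY+Yvv^T$. If $Y\in\cL$ has rank one, apply \eqref{eq:cube} to $X+\varepsilon Y$. The coefficient of $\varepsilon$ is $T_X(Y)+(u^TYv)X$. Since such $Y$ span $\cL$, the space $\cL$ is invariant under $T_X$. It is then also invariant under
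\[
\Phi_X(Y):=(I-2uu^T)Y(I-2vv^T)=Y-2T_X(Y)+4(u^TYv)X.
\]

Take a maximal family of pairwise disjoint rank-one matrices in $\cL$, and orthonormal coordinates in which it is $E_{11},\dots,E_{kk}$. Let $\cU_0,\cV_0$ be spanned by the remaining coordinate vectors. The maps $T_{E_{ii}}$ are self-adjoint and commute, so $\cL$ is the sum of its intersections with their joint eigenspaces. These intersections are the lines $\R E_{ii}$ and
\[
\cL_{ij}\subset\spn\{E_{ij},E_{ji}\},\qquad \cL_{i0}\subset e_i\otimes\cV_0+\cU_0\otimes e_i,\qquad \cL_{00}\subset\cU_0\otimes\cV_0 .
\]

The space $\cL_{00}$ is the compression of $\cL$ to $\cU_0\otimes\cV_0$. It is thus spanned by rank-one matrices, and is zero by maximality. If $e_ib^T+ae_i^T\in\cL_{i0}$, add $E_{ii}$ and apply \eqref{eq:cube}. The component of the result in $\cL_{00}$ is $ab^T$, so $a=0$ or $b=0$. Hence $\cL_{i0}=e_i\otimes\cV_i+\cU_i\otimes e_i$ with subspaces $\cU_i,\cV_i$, at least one of which is zero.

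If $aE_{ij}+bE_{ji}\in\cL$, then \eqref{eq:cube} gives $a^3E_{ij}+b^3E_{ji}\in\cL$. If $E_{ij}\in\cL$, then \eqref{eq:cube} for $E_{ii}+E_{ij}+E_{jj}$ gives $E_{ji}\in\cL$. So $\cL_{ij}$ is zero, two-dimensional, or spanned by $E_{ij}\pm E_{ji}$.

Write $i\sim j$ if $i=j$ or $\cL_{ij}\ne0$. In the latter case $E_{ij}+\epsilon E_{ji}\in\cL$ for a sign $\epsilon$, and so $X=\frac12(e_i-\epsilon e_j)(e_i-e_j)^T\in\cL$. The map $\Phi_X$ exchanges columns $i$ and $j$, and exchanges rows $i$ and $j$ with the factor $\epsilon$. It follows that $\sim$ is an equivalence relation, and that $\dim\cL_{ij}$, $\cU_i$ and $\cV_i$ are constant on each class.

A class with one element, or with $\dim\cL_{ij}=2$, gives a full block. Consider a class with $\dim\cL_{ij}=1$, and fix an index $l$ in it. Change the signs of rows so that $E_{lj}+E_{jl}\in\cL$ for all $j\sim l$. The exchanges then give $E_{ij}+E_{ji}\in\cL$ throughout the class. If $\cV_i$ contained a unit vector $b$, then $T_{e_ib^T}(E_{ij}+E_{ji})=E_{ij}$ would lie in $\cL$. So $\cV_i=0$, likewise $\cU_i=0$, and the class gives a symmetric block.

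It remains to show that different blocks are disjoint. Let $i\ne j$, and let $b\in\cV_i$, $b'\in\cV_j$ be unit vectors with $b^Tb'\ne0$. Then $T_{e_ib^T}(e_jb'^T)=(b^Tb')e_jb^T$, so $X=(e_i+e_j)b^T/\sqrt2\in\cL$. Since $T_X(E_{ii})=\frac12(E_{ii}+E_{ji})$, we get $i\sim j$. Thus $\cV_i\perp\cV_j$ for $i\not\sim j$, and in the same way $\cU_i\perp\cU_j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hyper}}
\begin{proof}
\emph{Step 1: If $M\in\cL$ is 2-graded and $\svd_1(M)\notin\cL$, then $\cL$ meets the corner of $M$ in codimension one.}

Identify this corner with $\R^{3\times3}$ and call the intersection $\cK$. By $(C_2)$ we can scale $M$ and choose orthonormal coordinates so that $\svd_1(M)=E_{11}$ and $E_{22},E_{33}\in\cK$. For some $a,b$ we then have
\[
M_0:=E_{11}+aE_{23}+bE_{32}\in\cK,\qquad E_{11}\notin\cK .
\]
As $t\to\infty$, the singular values of $M_0+\frac12E_{22}+tE_{33}$ tend to $\infty$, $1$ and $\frac12$. These matrices are eventually 2-graded, and their tail corners tend to the leading $2\times2$ corner, which is therefore split. Its intersection with $\cK$ contains $E_{22}$ but not $E_{11}$, so it has dimension three by (F2). Hence $E_{12},E_{21}\in\cK+\R E_{11}$. By symmetry the same holds for $E_{13}$ and $E_{31}$. Using $M_0$, we obtain
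\[
\R^{3\times3}=\cK+\spn\{E_{23},E_{32}\}.
\]

Suppose that $\cK$ has codimension two, so that $E_{23},E_{32}$ are a basis modulo $\cK$. By the implicit function theorem, $\cK$ contains matrices
\begin{align*}
X_s&=(e_2+se_1+\xi(s)e_3)(e_2+\eta(s)e_3)^T,\\
Y_t&=(e_3+te_1+\tilde\xi(t)e_2)(e_3+\tilde\eta(t)e_2)^T
\end{align*}
for small $s,t$, where $\xi,\eta,\tilde\xi,\tilde\eta$ are continuous and vanish at zero. On any neighbourhood of zero, the left factors of each family span at least a plane. Two planes in $\R^3$ cannot be orthogonal subspaces. So there are arbitrarily small $s,t$ for which $X_s$ and $Y_t$ are not disjoint.

The matrix $2X_s+Y_t$ is 1-graded. By $(C_1)$ and (F2), its corner meets $\cK$ in dimension at least three. But this corner contains matrices close to $E_{23}$ and $E_{32}$, which are independent modulo $\cK$. This contradiction completes Step 1.

\emph{Step 2: Enlarging the corner.} Call $M\in\cL$ \emph{defective} if it is 1-graded and $\svd_1(M)\notin\cL$. Step 1 applies to every rank-three matrix in $\cL$ that is close enough to a defective one. A matrix that violates \eqref{eq:cube} is defective. By (F3), there is thus a 3-corner that $\cL$ meets in codimension one.

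Enlarge it to a maximal corner $\cU\otimes\cV$ with this property. Let $N\in\cU\otimes\cV$ be a normal of the intersection, and put $\cL':=\cL+\cU\otimes\cV$. Then $\dim\cL'=\dim\cL+1$. We show that every rank-one matrix $uv^T\in\cL$ lies in $\cU\otimes\cV$, which proves the lemma.

Consider the pairs of planes $\cU'\subset\cU$, $\cV'\subset\cV$ for which the compression of $N$ to $\cU'\otimes\cV'$ has singular values $\nu_1>\nu_2$. They form an open set. It is nonempty: in singular bases of $N$, take rows $1,2$ and columns $1,3$. Since $\dim\cU,\dim\cV\ge3$, a nonempty open set $\mathcal O$ remains after we also require $u\notin\cU'$ and $v\notin\cV'$.

For each pair in $\mathcal O$, the corner $\cU'\otimes\cV'$ contains a defective matrix $M$. In coordinates where the compression is $\diag(\nu_1,\nu_2)$, take $M=\diag(\nu_2,-\nu_1)$ if $\nu_2>0$, and $M=\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$ if $\nu_2=0$. Step 1, applied to $M+\varepsilon uv^T$, shows that $\cL$ meets $(\cU'+\R u)\otimes(\cV'+\R v)$ in codimension one. Because $\cU'\otimes\cV'\not\subset\cL$, this 3-corner is contained in $\cL+\cU'\otimes\cV'\subset\cL'$.

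The planes that occur in $\mathcal O$ span $\cU$ and $\cV$. Hence $(\cU+\R u)\otimes(\cV+\R v)\subset\cL'$, and maximality gives $u\in\cU$ and $v\in\cV$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Proposition~\ref{prop:suff} and Lemma~\ref{lem:norm} show that iii implies ii, which implies i. If i holds, Lemmas~\ref{lem:face} and~\ref{lem:descent} give $(C_r),\dots,(C_1)$. Since $r\ge2$ and $\rho(\cL)\ge3$, Lemmas~\ref{lem:block} and~\ref{lem:hyper} give iii.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}
\begin{proof}
Clearly ii implies i. To derive ii from iii, it remains to show that the staircases, which have $\rho(\cL)\le2$, are 1-exact. Let $M=U\Sigma V^T\in\cL$ be the compact SVD of a rank-two matrix. Its corner meets $\cL$ in dimension at least three. For the first pattern, it contains all $GM$ with $G$ upper triangular. For the second, write $M=e_1v^T+ue_1^T$ and take $e_1v^T$, $ue_1^T$ and $E_{11}$. Hence $USV^T\in\cL$ for some $0\ne S\in\cS$. The line $\Sigma+\R S$ leaves the positive semidefinite cone in both directions, at rank-one matrices with the trace of $\Sigma$. Since $\|\cdot\|_{\ell_2,1*}$ is the nuclear norm, this proves \eqref{eq:exact}.

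Now assume i. By 1-exactness $\cL$ is spanned by rank-one matrices, and Lemma~\ref{lem:face} gives $(C_1)$ and $(C_2)$. By Lemmas~\ref{lem:block} and~\ref{lem:hyper}, we may assume that $\rho(\cL)=2$ and that \eqref{eq:cube} fails. The matrices with $MM^TM\notin\cL$ are then dense in $\cL$. Each is 1-graded and is not a combination of two disjoint rank-one matrices in $\cL$. By (F2),
\begin{equation}\label{eq:three}
\text{for a dense set of $M\in\cL$, the corner of $M$ meets $\cL$ in dimension $\ge3$.}
\end{equation}
A space spanned by rank-one matrices lies in $\cU\otimes\R^m+\R^n\otimes\cV$ for some subspaces with $\dim\cU+\dim\cV=\rho(\cL)$ \cite{Lov}. Up to transposition there are two cases.

In the first, $\cL$ is supported on the first row and the first column. Each of its rank-one elements lies in that row or in that column, so $\cL=e_1\otimes\cV_1+\cU_1\otimes e_1$ for some subspaces $\cU_1,\cV_1$. In the corner of a rank-two element, the matrices with this support form a three-dimensional space containing $E_{11}$. By \eqref{eq:three}, $E_{11}\in\cL$, and $\cL$ is of staircase type.

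In the second case $\cL\subset\R^{2\times m}$, and we may assume that the rows of its elements span $\R^m$. The corner of a rank-two $M$ is $\{GM:G\in\R^{2\times2}\}$, and $GM\in\cL$ if and only if $G\perp NM^T$ for all $N\in\cL^\perp$. By \eqref{eq:three} and continuity, the maps
\[
\cL^\perp\ni N\mapsto NM^T,\qquad M\in\cL,
\]
form a linear space of maps of rank at most one. Such maps either vanish on a common subspace of codimension at most one, or take values in a common line. Their common kernel is zero, so the first alternative gives $\dim\cL^\perp\le1$.

Under the second alternative, the algebra $\{G:G\cL\subset\cL\}$ has dimension at least three. It therefore contains the upper triangular matrices in some orthonormal basis of $\R^2$. Thus $\cL=e_1\otimes\cV_1+e_2\otimes\cV_2$ with $\cV_2\subset\cV_1$, which is of staircase type.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:loss}}
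\begin{proof}
Whenever $H=D+\cA^*\lambda$, the relaxed objective at $X$ equals
\begin{equation}\label{eq:two}
\big[\tfrac12\|X\|_{\ell_2,r*}^2-\langle D,X\rangle\big]+\big[\phi(\cA X)-\langle\lambda,\cA X\rangle\big].
\end{equation}
The minimizers of the first bracket form the set $\conv\svd_r(D)$ \cite{GRG}.

Let $\rk(\cA)\le1$ and let $M$ solve the relaxation. The optimality condition provides $D$ and $\lambda$ for which $M$ minimizes both brackets. The set $\svd_r(D)$ is a point or a continuous image of a Grassmannian, so it is connected. It therefore contains an $X$ with $\cA X=\cA M$. This $X$ also minimizes \eqref{eq:two} and has rank at most $r$.

Conversely, suppose that there is never a gap. Take any $r$-graded $M=A+U\Sigma V^T$, let $D$ be as in \eqref{eq:disc}, and put $H=D+\cA^*\lambda$ with $\lambda\in\partial\phi(\cA M)$. Then $M$ minimizes both brackets, and so does a solution $X$ of \eqref{eq:P}. Hence $X\in\svd_r(D)$ and, by strict convexity, $\cA X=\cA M$. So $X-M$ is a nonzero element of $U\cS V^T\cap\ker\cA$.

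Since $U,V$ are arbitrary, (F1) shows that every 2-corner is split for the span $\cL$ of the rank-one matrices in $\ker\cA$. Considering a 2-corner disjoint from one such matrix gives $\rho(\cL)\ge3$. By Lemmas~\ref{lem:block} and~\ref{lem:hyper}, $\cL$ is of block or hyperplane type. Moreover, every 2-corner is the corner of an element of $\cL$. This excludes zero rows and columns. It excludes several blocks, since every plane would be invariant under a fixed nontrivial projection. It also excludes one symmetric block, since the column space would determine the row space. Thus $\cL$, and with it $\ker\cA$, has codimension at most one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:DR}}
\begin{proof}
Let $X,R$ satisfy \eqref{eq:limit} and put $D:=X+R$. Since $X$ and $R$ are disjoint, $\langle H,X\rangle=\langle D,X\rangle=\|X\|^2$, so $\|X\|\le p_r(H)$. Also, for $i\le r$,
\[
\sigma_i(D)\le\max\{\sigma_i(X),\sigma_1(R)\}\le(1+\gamma^{-1})\sigma_i(X).
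\]
Hence $d_r(H)\le\|D\|_r\le(1+\gamma^{-1})p_r(H)$, which is \eqref{eq:ratio}. If it holds for all $\gamma$, then $d_r(H)=p_r(H)$.

Conversely, let $d_r(H)=p_r(H)$, let $D$ be a dual solution, and let $X$ solve \eqref{eq:P}. Then $\langle D,X\rangle=\|X\|^2=\|D\|_r^2$, so $X\in\svd_r(D)$ by \eqref{eq:EY}. The matrix $R:=D-X$ satisfies \eqref{eq:limit} for every $\gamma$.

Thus i is equivalent to $r$-exactness, and so to iii by Theorem~\ref{thm:main}. Proposition~\ref{prop:suff} shows that iii implies ii and that ii implies $r$-exactness. If $\cL$ is not $r$-exact, then $d_r(H)>(1+\gamma_0^{-1})p_r(H)$ for some $H$ and $\gamma_0$. By continuity this holds on an open set, where \eqref{eq:ratio} fails for all $\gamma>\gamma_0$.
\end{proof}

\end{document}
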